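# Graph Neural Networks Over-smooth by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (graph NNs) tend to make node representations indistinguishable as they grow deeper. Oono & Suzuki (2020) explained this for ReLU networks. They showed that one layer multiplies the distance to a fixed subspace by at most $s\lambda$, where $s$ depends on the weights and $\lambda$ on the graph. The main work in their theorem is to show that ReLU does not increase this distance. We prove the theorem under the same assumptions and with the same constant, using only two triangle inequalities for that step. Removing the signs of a signal preserves its length and cannot shorten its projection onto the subspace, so it cannot move the signal further away. ReLU is the average of this operation and the identity. The same argument also handles Leaky ReLU and the Dirichlet energy.

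## 1 Introduction

Graph NNs such as the Graph Convolutional Network (GCN) (Kipf & Welling, 2017) alternate between mixing signals along edges and transforming them at each node. Repeated mixing erases differences between nodes, which is known as *over-smoothing* (Li et al., 2018). For linear networks this is a consequence of the spectrum of the mixing matrix. A non-linear activation does not respect eigenvectors, so it could conceivably restore what mixing removes.

The main theorem of Oono & Suzuki (2020) rules this out for ReLU. It concerns a subspace $\mathcal M$ built from non-negative orthonormal vectors, and bounds the distance $d_{\mathcal M}$ to that subspace from one layer to the next. The original proof goes through four lemmas, and shorter arguments have since appeared in several settings.

In this paper, we analyze the absolute value in place of ReLU. If the columns of $E\geq0$ are the orthonormal vectors above, then
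$$d_{\mathcal M}(X)^2=\|X\|_{\mathrm F}^2-\|E^\top X\|_{\mathrm F}^2 .$$
ReLU can decrease both norms on the right, and the original proof has to weigh one loss against the other. The absolute value leaves the first norm unchanged and cannot decrease the second, so there is nothing to weigh. The identity $\max(t,0)=(t+|t|)/2$ then transfers the conclusion to ReLU.

This paper makes two contributions:

- We give a self-contained proof of the full theorem (Theorem 1). It uses no eigenbasis, sign splitting, cross terms, disjoint supports, or Lipschitz estimate for ReLU.
- We show that this one argument yields the activation inequalities for both standard measures of over-smoothing, the distance $d_{\mathcal M}$ and the Dirichlet energy (Proposition 2).

## 2 Related Work

**The Original Proof.** Oono & Suzuki (2020, Appendix A) expand signals in an eigenbasis to treat the linear maps. For ReLU, they sort the coordinates, expand a difference of squares, and show that the basis vectors have disjoint supports. They then apply the Cauchy–Schwarz inequality on each support and check the sign of the cross terms. Huang et al. (2020) extended the bound to GCNs with biases and skip connections.

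**Sign Splitting and the Geometry of ReLU.** Yang et al. (2024) treat a single dominant eigenvector by splitting a signal into its positive and negative parts. The work closest to ours is Wang et al. (2024, Proposition 3.2). For the top eigenspace of a GCN, they show that the component of the ReLU output perpendicular to $\mathcal M$ lies on an explicit sphere. They bound its radius to place that component in a ball. The statement about the ball is equivalent to our inequality $d_{\mathcal M}(|X|)\le d_{\mathcal M}(X)$, so we do not claim the inequality as new. Our proof differs in obtaining it directly, without the sphere or its radius.

**Lipschitz Arguments.** Cai & Wang (2020) replace $d_{\mathcal M}$ by the Dirichlet energy and argue edge by edge, using that ReLU and Leaky ReLU are Lipschitz and positively homogeneous. Converting their bound into one for $d_{\mathcal M}$ by equivalence of seminorms costs a graph-dependent factor. Zhang et al. (2025, Theorem 3.2) give a short treatment of the distance to a single line, for any $1$-Lipschitz activation that preserves the line. Like these later works, we handle the linear maps by routine operator norm estimates.

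**Absolute Values in Quadratic Forms.** Replacing $x$ by $|x|$ in a quadratic form with non-negative coefficients is a classical device. It underlies the variational proof of the Perron–Frobenius theorem and the criterion of Beurling & Deny (1958), where passing between $|x|$ and the positive part is also standard. Our contribution is the observation that this device settles the whole non-linear part of the over-smoothing theorem.

## 3 Problem Setting and Main Result

### 3.1 Notation

Inequalities between matrices, the absolute value $|X|$, and the ReLU $\sigma(X):=\max(X,0)$ are all taken entry by entry. We put $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$ and write $\|X\|_{\mathrm F}$ for the corresponding norm. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the largest singular value of a matrix.

### 3.2 Dynamical System

We work in the setting of Oono & Suzuki (2020). Fix a symmetric matrix $P\in\mathbb R^{N\times N}$ and, for each layer $l\geq1$, weights $W_{l1},\dots,W_{lH_l}\in\mathbb R^{C\times C}$. The layer sends $X\in\mathbb R^{N\times C}$ to $f_l(X):=Z_{H_l}$, where
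$$Z_0:=\sigma(PX),\qquad Z_h:=\sigma(Z_{h-1}W_{lh})\quad(h=1,\dots,H_l).$$
Starting from an input $X^{(0)}$, we set $X^{(l)}:=f_l(X^{(l-1)})$.

Let $U\subset\mathbb R^N$ be a subspace of dimension $M$ with two properties.

**Assumption 1.** There are orthonormal vectors $e_1,\dots,e_M\geq0$ that span $U$.

**Assumption 2.** $PU\subset U$.

The graph and the weights enter through the constants
$$\lambda:=\max\{\|Pv\| : v\in U^\perp,\ \|v\|\le1\},\qquad s_l:=\prod_{h=1}^{H_l}\|W_{lh}\| .$$

### 3.3 Main Result

Let $\mathcal M:=U\otimes\mathbb R^C$, the space of $N\times C$ matrices whose columns all lie in $U$. Put $d_{\mathcal M}(X):=\inf_{Y\in\mathcal M}\|X-Y\|_{\mathrm F}$.

**Theorem 1** (Oono & Suzuki, 2020, Theorem 1)**.** *If Assumptions 1 and 2 hold, then every layer $l$ and every $X\in\mathbb R^{N\times C}$ satisfy*
$$d_{\mathcal M}(f_l(X))\le s_l\lambda\, d_{\mathcal M}(X).$$

The idea is that $\sigma(X)$ is the midpoint of $X$ and $|X|$, and neither endpoint is further from $\mathcal M$ than $X$ is. Appendix A contains the entire proof.

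Taking $X\in\mathcal M$ gives the first consequence below, and iterating gives the second.

**Corollary 1.** *Each $f_l$ maps $\mathcal M$ into itself.*

**Corollary 2.** *If $s_l\le s$ for all $l$, then $d_{\mathcal M}(X^{(l)})\le(s\lambda)^l d_{\mathcal M}(X^{(0)})$. The distance therefore decays exponentially when $s\lambda<1$.*

## 4 Application to GCN

For completeness, we also derive the GCN form of the theorem. Let $G$ be an undirected graph with $N$ nodes, adjacency matrix $A$, and $M$ connected components whose indicator vectors are $u_1,\dots,u_M$. Put $\tilde A:=A+I_N$, let $\tilde D$ be the diagonal matrix of its row sums, and define
$$P:=\tilde D^{-1/2}\tilde A\tilde D^{-1/2},\qquad U:=\operatorname{span}\{\tilde D^{1/2}u_1,\dots,\tilde D^{1/2}u_M\}.$$
A GCN computes $X^{(l)}:=\sigma(PX^{(l-1)}W_l)$. The next two statements are also due to Oono & Suzuki (2020), and we prove them in Appendix B.

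**Proposition 1.** *This pair $(P,U)$ satisfies Assumptions 1 and 2, and $\lambda<1$.*

**Theorem 2.** *If $\|W_l\|\le s$ for all $l$, then a GCN satisfies $d_{\mathcal M}(X^{(l)})\le(s\lambda)^l d_{\mathcal M}(X^{(0)})$ for every input.*

Each row of a matrix in $\mathcal M$ is determined by the component and the degree of its node. When $s\lambda<1$, the output therefore approaches a space in which only these two attributes separate nodes.

## 5 Discussion

**Comparison with the Shortest Earlier Arguments.** Two of the approaches in Section 2 can be adapted to give short proofs of Theorem 1 in full generality. Each needs intermediate facts that ours avoids.

The sign-splitting approach expands a square in the positive and negative parts of $X$. It uses their orthogonality to move the cross term from $\mathcal M^\perp$ to $\mathcal M$, and then determines the sign of that term. The same term appears in the radius computed by Wang et al. (2024). In our proof it never arises.

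The Lipschitz approach compares $\sigma(X)$ with $\sigma(Y)$, where $Y$ is the point of $\mathcal M$ nearest to $X$. Besides the Lipschitz bound, it needs $\sigma(\mathcal M)\subset\mathcal M$ in advance. For $M>1$, one gets this by showing that the $e_m$ have disjoint supports and then using homogeneity on each support. In our proof the invariance is a consequence, and non-negativity enters only through $|E^\top X|\le E^\top|X|$.

**Other Measures and Activations.** The argument does not even require the measure of smoothness to be a Frobenius distance to a subspace. Let $\sigma_{a,b}(t)$ equal $at$ for $t\ge0$ and $bt$ for $t<0$. Appendix C proves the following in the same way.

**Proposition 2.** *Let $K\ge0$ be a symmetric $N\times N$ matrix such that $I_N-K$ is positive semi-definite. Put $p_K(X):=\langle X,(I_N-K)X\rangle^{1/2}$. Then, for all $a,b\in\mathbb R$ and $X\in\mathbb R^{N\times C}$,*
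$$p_K(\sigma_{a,b}(X))\le\max(|a|,|b|)\,p_K(X).$$

The choice $K=EE^\top$ gives $p_K=d_{\mathcal M}$. Theorem 1 thus extends to Leaky ReLU, as Wang et al. (2024) showed for GCNs. If $K$ is the matrix $P$ of Section 4, then $p_K^2$ is the Dirichlet energy, and we recover the activation lemma of Cai & Wang (2020).

**Limitations.** Our argument needs the activation to be a linear combination of $t$ and $|t|$. When $U$ consists of the constant vectors, the Lipschitz approach also covers activations such as $\tanh$. We do not revisit the application to Erdős–Rényi graphs in Oono & Suzuki (2020), which combines Theorem 2 with a separate random matrix estimate of $\lambda$.

## 6 Conclusion

We proved the over-smoothing theorem of Oono and Suzuki by writing ReLU as the average of the identity and the absolute value. Since the absolute value preserves the norm, the non-linear step reduces to one triangle inequality for real numbers and one for the Frobenius norm. The same two steps explain why ReLU and Leaky ReLU cannot increase the Dirichlet energy.

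## A Proof of Theorem 1

Let $E:=[e_1\ \cdots\ e_M]$, so that $Q:=I_N-EE^\top$ is the orthogonal projection onto $U^\perp$. Pythagoras' theorem, applied to each column, gives
$$d_{\mathcal M}(X)^2=\|QX\|_{\mathrm F}^2=\|X\|_{\mathrm F}^2-\|E^\top X\|_{\mathrm F}^2. \tag{1}$$

*ReLU.* Since $E\geq0$, the triangle inequality gives $|E^\top X|\le E^\top|X|$. Replacing $X$ by $|X|$ therefore cannot decrease $\|E^\top X\|_{\mathrm F}$, and it leaves $\|X\|_{\mathrm F}$ unchanged. By (1), $d_{\mathcal M}(|X|)\le d_{\mathcal M}(X)$. As $\sigma(X)=\frac12(X+|X|)$, we get
$$d_{\mathcal M}(\sigma(X))=\tfrac12\big\|QX+Q|X|\big\|_{\mathrm F}\le\tfrac12d_{\mathcal M}(X)+\tfrac12d_{\mathcal M}(|X|)\le d_{\mathcal M}(X). \tag{2}$$

*Linear maps.* Assumption 2 gives $P(X-QX)\in\mathcal M$, and the columns of $QX$ lie in $U^\perp$. Hence
$$d_{\mathcal M}(PX)\le\|PQX\|_{\mathrm F}\le\lambda\,d_{\mathcal M}(X). \tag{3}$$
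For any $W\in\mathbb R^{C\times C}$, estimating row by row gives
$$d_{\mathcal M}(XW)=\|(QX)W\|_{\mathrm F}\le\|W\|\,d_{\mathcal M}(X). \tag{4}$$

The map $f_l$ is composed of $P$, the weights $W_{l1},\dots,W_{lH_l}$, and copies of $\sigma$. Multiplying the factors in (2)–(4) yields $d_{\mathcal M}(f_l(X))\le s_l\lambda\,d_{\mathcal M}(X)$. ∎

## B Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* We use the standard quadratic form argument. The vectors $\tilde D^{1/2}u_m$ are non-negative and mutually orthogonal, so normalizing them gives Assumption 1. They are fixed by $P$ because $\tilde Au_m=\tilde Du_m$, which gives Assumption 2.

If $U^\perp=\{0\}$, then $\lambda=0$. Otherwise $P$ restricts to a symmetric operator on $U^\perp$, so $\lambda=|x^\top Px|$ for some unit vector $x\in U^\perp$. With $y:=\tilde D^{-1/2}x$, we have
$$1\pm x^\top Px=\frac12\sum_{i,j=1}^N\tilde A_{ij}(y_i\pm y_j)^2 .$$
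With the plus sign, the terms $i=j$ contribute at least $2\|y\|^2>0$. With the minus sign, the sum vanishes only if $y$ is constant on each component. That would put $x$ in $U$, which is impossible. Both expressions are therefore positive, and $\lambda<1$. ∎

*Proof of Theorem 2.* By Proposition 1, inequalities (2)–(4) apply. They give $d_{\mathcal M}(\sigma(PXW_l))\le s\lambda\,d_{\mathcal M}(X)$ for every $X$, and the claim follows by induction on $l$. ∎

## C Proof of Proposition 2

Since $I_N-K$ is positive semi-definite, $p_K$ is a seminorm. Since $K\geq0$, we have $\langle X,KX\rangle\le\langle|X|,K|X|\rangle$, and hence $p_K(|X|)\le p_K(X)$. The identity $\sigma_{a,b}(X)=\frac{a+b}2X+\frac{a-b}2|X|$ now gives
$$p_K(\sigma_{a,b}(X))\le\frac{|a+b|+|a-b|}{2}\,p_K(X)=\max(|a|,|b|)\,p_K(X).$$
∎
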